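# Redundant Extended Clauses and a Single Violating Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Barth showed that a satisfiable, non-tautologous linear 0-1 inequality is equivalent to the strongest extended clauses of its strict reductions, and that redundancy of such a clause is decided by comparing it with at most two others. We give a short, self-contained proof of this redundancy criterion. For a clause that survives both comparisons we write down one violating assignment, and we observe that the clause dominates every generated clause violated by this assignment. The same assignment shows that no equivalent set of extended clauses without auxiliary variables is smaller than the set of non-redundant ones.

**Keywords:** pseudo-Boolean constraints, extended clauses, redundancy, strong covers.

## 1 Introduction

A symbolic solver for 0-1 constraints needs basic formulas that are compact and easy to compare. The *extended clauses*

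$$L_1+\cdots+L_m\ge\beta,$$

which require at least $\beta$ of $m$ literals to be true, serve this purpose in Hooker's generalized resolution [Hoo92]. Before such a solver can treat a general linear 0-1 inequality, the inequality has to be rewritten as a set of extended clauses.

Barth [Bar94] gives a method for doing so. He derives one clause from each strict reduction of the inequality. These clauses are together equivalent to the inequality (his Theorem 3.6), and every valid extended clause is dominated by one of them (his Prop. 3.9). Typically many are redundant. The main result, his Theorem 4.9, says that at most two comparisons detect this: remove the literal with the smallest coefficient, or restore the eliminated literal with the largest coefficient.

His proof arranges the reductions in a graph and moves a dominating clause along its paths. It distinguishes whether this clause lies below, above or beside the given one, and it uses eight auxiliary statements (Lemmas 2.5, 4.1, 4.2, 4.4, 4.6, 4.7 and Props. 4.5, 4.8). Glover and Sherali [GS08] study non-dominated inequalities with unit coefficients in the presence of an additional cardinality constraint. They too characterize domination arithmetically and then reduce it to local domination.

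Our proof needs neither a characterization of domination nor a chain of intermediate clauses. We evaluate the supposed dominating clause at one assignment, and this determines the clause. One lemma replaces the eight statements, and the distinction by position disappears.

The ingredients are classical, and we claim only the short route to Barth's criterion. Balas and Jeroslow [BJ72] replace a knapsack inequality by extended cover inequalities. The false literals of our assignment form a *strong cover*, and the feasible sets (4) and (5) below appear in the facet proofs of Balas [Bal75], Hammer, Johnson and Peled [HJP75] and Wolsey [Wol75]. The minimality of the description by strong covers goes back to Glover [Glo73]; see also the survey [HGH+20]. Showing that a clause is indispensable by an assignment that it alone excludes is Quine's argument for monotone functions [Qui53]. We describe these works and [GS08] from memory, and have made a line-by-line comparison only with [Bar94]. No proof below depends on a cited result.

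Sect. 2 fixes the definitions. In Sect. 3 we restate the generated clauses in terms of false literals and obtain the equivalence. The redundancy criterion is proved in Sect. 4. Two applications follow in Sect. 5, and Sect. 6 concludes.

## 2 Preliminaries

A *literal* is a 0-1 variable $X$ or its negation $\overline X=1-X$. An *extended clause* $K\ge e$ requires at least $e$ literals of the set $K$ to be true, where no two literals of $K$ share a variable. We call $e$ its *degree*. A constraint *dominates* another if all its solutions satisfy the other. Constraints, or sets of constraints, with the same solutions are *equivalent*.

Let $N=\{1,\dots,n\}$ and write $c(S)=\sum_{k\in S}c_k$ for $S\subseteq N$. We abbreviate $S\cup\{k\}$ by $S+k$ and $S\setminus\{k\}$ by $S-k$.

**Assumption 2.1** Throughout, we fix an inequality

$$c_1L_1+\cdots+c_nL_n\ge d \tag{1}$$

with positive integer coefficients, literals on distinct variables, and an integer $d$ with $1\le d\le c(N)$.

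Every satisfiable, non-tautologous linear 0-1 inequality with integer data takes this form once we collect the terms of each variable and replace each negative term $-cX$ by $c\overline X-c$. Barth also excludes tautologies, and his construction is undefined for unsatisfiable inequalities. His normal form in addition sorts the coefficients and caps them at $d$, which we do not need.

A constraint is *valid* if (1) dominates it. The *strict reduction* of (1) to $S\subseteq N$ is

$$\sum_{k\in S}c_kL_k\ \ge\ d-c(N\setminus S), \tag{2}$$

and it is formed only if its right-hand side is positive. Its *strongest extended clause* is

$$E_S:\qquad \sum_{k\in S}L_k\ge\beta(S),$$

where $\beta(S)$ is the least $\beta$ for which the $\beta$ largest coefficients of (2) add up to at least the right-hand side. Let $\mathcal E$ be the set of all these clauses; in [Bar94] it is called $\operatorname{SCP}(\operatorname{SRed}(cL\ge d))$. A member of $\mathcal E$ is *redundant* if another member dominates it.

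## 3 Counting False Literals

We identify an assignment to the variables of (1) with the set $F\subseteq N$ of those $k$ for which $L_k$ is false. Put $b=c(N)-d\ge0$. Then $F$ satisfies (1) exactly when $c(F)\le b$. In this case we say that $F$ *fits*, and otherwise we call $F$ a *cover*. For $S\subseteq N$ let

$$w(S)=\max\{\,|F| : F\subseteq S \text{ and } F\text{ fits}\,\}.$$

Thus $S$ is a cover exactly when $w(S)<|S|$. We call indices *light* or *heavy* according to their coefficients, breaking ties arbitrarily. If some $t$ elements of a set fit, then so do its $t$ lightest elements.

The right-hand side of (2) equals $c(S)-b$. Hence $E_S$ is defined exactly for the covers $S$. The $\beta$ heaviest elements of $S$ weigh at least $c(S)-b$ if and only if the remaining $|S|-\beta$ elements fit. So $\beta(S)=|S|-w(S)$, and $w(S)$ is what Barth calls the *weakness* of $E_S$. In other words,

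$$F\text{ violates }E_S\quad\Longleftrightarrow\quad |F\cap S|>w(S). \tag{3}$$

The minimal sets violating $E_S$ are therefore the $(w(S)+1)$-element subsets of $S$. Their union is $S$, so *different covers never give equivalent clauses*.

**Theorem 3.1** [Bar94, Theorem 3.6 and Prop. 3.9]

**[a]** The set $\mathcal E$ is equivalent to (1).

**[b]** Every valid extended clause is dominated by a member of $\mathcal E$.

PROOF:

[a] If $F$ fits, then $F\cap S$ fits for every $S$, so $F$ satisfies $\mathcal E$ by (3). If $F$ is a cover, then $F$ violates $E_F$.

[b] Let $K\ge e$ be valid. We may assume $e\ge1$, since a tautology is dominated by $E_N$. Put $T=\{k: L_k\in K\}$ and choose a fitting $F\subseteq T$ with $|F|=w(T)$. Extend this assignment by making false all literals of $K$ whose variables do not occur in (1). A literal $\overline{L_k}\in K$ is false as well, because then $k\notin T$. So we have a solution of (1) with exactly $|T|-w(T)$ true literals in $K$, whence $|T|-w(T)\ge e\ge1$. Thus $T$ is a cover and $\beta(T)\ge e$. All literals of $E_T$ belong to $K$, so $E_T$ dominates $K\ge e$. ∎

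## 4 Recognizing Redundant Extended Clauses

In this section $S$ is a cover, $i$ is any lightest element of $S$, and $j$ is any heaviest element of $N\setminus S$. If $S=N$, all conditions involving $j$ are to be omitted.

**Lemma 4.1** Suppose that $w(S-i)\ge w(S)$ and $w(S+j)>w(S)$. Then there is an assignment $C$ violating $E_S$ such that $E_S$ dominates every member of $\mathcal E$ violated by $C$.

PROOF: Put $w=w(S)$ and list $S$ from light to heavy, starting with $i$. Let $A$ consist of the first $w$ elements and $C$ of the first $w+1$. Then $A$ fits and $C$ violates $E_S$.

The set $C-i$ consists of the $w$ lightest elements of $S-i$, so it fits. Since $i$ is lightest,

$$C-k\ \text{ fits for all } k\in C. \tag{4}$$

Some $w+1$ elements of $S+j$ fit. They include $j$ because $w(S)=w$, and replacing the others by $A$ shows that $A+j$ fits. Since $j$ is heaviest outside $S$,

$$A+k\ \text{ fits for all } k\in N\setminus S. \tag{5}$$

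Now let $C$ violate $E_T$, that is, $|C\cap T|>w(T)$. Then $C\cap T$ does not fit, so $C\subseteq T$ by (4). From $|A|\le w(T)<|C|$ we get $w(T)=w$. Hence $T$ contains none of the sets in (5), and since $A\subseteq T$ this means $T\subseteq S$. By (3), $E_S$ dominates $E_T$. ∎

The equivalence of [a] and [b] in the next statement is Barth's criterion.

**Theorem 4.2** [Bar94, Theorem 4.9] The following are equivalent.

**[a]** $E_S$ is redundant.

**[b]** $E_S$ is dominated by $E_{S-i}$ (where $S-i$ is a cover) or by $E_{S+j}$.

**[c]** $w(S-i)<w(S)$ or $w(S+j)\le w(S)$.

PROOF:

[c] ⇒ [b]: Suppose $w(S-i)<w(S)$. Since $w(S)\le|S-i|$, the set $S-i$ is a cover. Its clause allows at most $w(S)-1$ false literals in $S-i$, hence at most $w(S)$ in $S$. Suppose instead $w(S+j)\le w(S)$. Then $E_{S+j}$ allows at most $w(S)$ false literals in $S+j$, hence also in $S$.

[b] ⇒ [a]: This holds by definition.

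[a] ⇒ [c]: Suppose that [c] fails, and take $C$ from Lemma 4.1. If $E_T$ dominates $E_S$, then $C$ violates $E_T$, and so $E_S$ dominates $E_T$. The two clauses are equivalent, which forces $T=S$. Thus $E_S$ is not redundant. ∎

Adding an element to a set raises $w$ by 0 or 1. Condition [c] can therefore be written as

$$\beta(S-i)=\beta(S)\qquad\text{or}\qquad\beta(S+j)=\beta(S)+1,$$

where $\beta(S-i)=0$ if $S-i$ fits. This is the test on degrees implemented in [Bar94, Sect. 5].

**Example 4.3** Barth's running example is

$$5L_1+4L_2+3L_3+2L_4+L_5\ge11,$$

with $b=4$. We have $w(N)=2$ and $w(N-5)=1$, so $E_N$ is redundant. Condition [c] fails for each of the following clauses.

| $E_S$ | $i$ | $j$ | $w(S-i)$ | $w(S)$ | $w(S+j)$ | $C$ |
|---|---|---|---|---|---|---|
| $L_1+L_2+L_3+L_4\ge3$ | 4 | 5 | 1 | 1 | 2 | $\{3,4\}$ |
| $L_1+L_2+L_5\ge2$ | 5 | 3 | 1 | 1 | 2 | $\{2,5\}$ |
| $L_1\ge1$ | 1 | 2 | 0 | 0 | 1 | $\{1\}$ |

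Each assignment $C$ violates the clause in its own row and satisfies the other two.

## 5 Applications

### 5.1 The Number of Extended Clauses

Barth describes the output of his method as having the minimal number of clauses. What his Theorem 4.9 gives is that no output clause is dominated by another. The assignment of Lemma 4.1 also gives minimality in the literal sense, when no auxiliary variables are allowed (compare [Glo73]).

**Proposition 5.1** The set $\mathcal P$ of non-redundant members of $\mathcal E$ is equivalent to (1). Every set of extended clauses equivalent to (1) has at least $|\mathcal P|$ members.

PROOF: Distinct members of the finite set $\mathcal E$ are not equivalent, so domination is a partial order on $\mathcal E$, and every member is dominated by one in $\mathcal P$. By Theorem 3.1, the set $\mathcal P$ is equivalent to (1), and every valid extended clause is dominated by a member of $\mathcal P$.

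Let $\mathcal Q$ be a set of extended clauses equivalent to (1). Replace each of its clauses by a dominating member of $\mathcal P$. This gives a set $\mathcal P'\subseteq\mathcal P$ that is equivalent to (1) and has $|\mathcal P'|\le|\mathcal Q|$.

Let $E_S\in\mathcal P$. By Theorem 4.2, Lemma 4.1 applies to $S$. Its assignment $C$ violates the valid clause $E_S$, hence (1), hence some $E_T\in\mathcal P'$. Then $E_S$ dominates $E_T$, and $T=S$ because $E_T$ is not redundant. So $\mathcal P'=\mathcal P$. ∎

### 5.2 Transformation in a Context

If (1) is accompanied by other constraints, some members of $\mathcal E$ can be left out.

**Proposition 5.2** [Bar94, Theorem 8.9] Let $\Gamma$ be a set of 0-1 constraints. Let $\mathcal E_\Gamma$ consist of those $E_S\in\mathcal E$ for which some solution of $\Gamma$ makes all $L_k$ with $k\in N\setminus S$ true. Then $\Gamma$ together with (1) is equivalent to $\Gamma\cup\mathcal E_\Gamma$.

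PROOF: The members of $\mathcal E_\Gamma$ are valid by Theorem 3.1. Conversely, let a solution of $\Gamma$ violate (1), and let $F$ be the set of those $k$ for which it makes $L_k$ false. This solution shows that $E_F\in\mathcal E_\Gamma$, and it violates $E_F$. ∎

## 6 Conclusion

A strongest extended clause bounds the number of false literals in a set by the size of its largest fitting subset. If neither of its two designated neighbours dominates it, then its lightest violating assignment violates only generated clauses that it dominates. This observation proves Barth's redundancy criterion in full, including equal coefficients and fixed literals. It also shows that no equivalent set of extended clauses without auxiliary variables is smaller than the one his method produces.
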